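# INDEPENDENCE WITH MINIMAL ADJUSTMENT, AND ITS COST FOR LOG-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The cos-square transformation makes variables uncorrelated while keeping each close to its own component. We ask how much more adjustment is needed to make them independent. For log-concave distributions, little more is needed. Given any linear orthogonalization whose components are positively correlated with their variables, some invertible transformation to independent normal components retains more than 4/5 of every one of these squared correlations. This holds in every dimension and for every non-singular correlation matrix, and 4/5 cannot be replaced by 0.816. Under central symmetry the fraction is 15/16, and it cannot be replaced by 0.955.

For any distribution with a density and finite variances, we also show that the transformation to independent standard normal components with the largest sum of squared correlations is unique up to signs. It is the limit of an iterative algorithm and it has the strong dilution property. Applications are given to prior weights, nonlinear regression and design.

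*AMS subject classifications:* Primary 62H99; secondary 60E15, 49Q22.

*Keywords and phrases:* Cos-square, dilution, independent components, log-concavity, optimal transport.

## 1. Introduction

Consider dependent random variables $X_1,\dots,X_m$ that are to be replaced by independent components, one for each variable, with as little change as possible. Put $X=(X_1,\dots,X_m)'$. Assume that $X$ has a density and that each $X_i$ has mean 0 and variance 1. We seek $U=(U_1,\dots,U_m)'$ to maximize

$$
\phi=\sum_{i=1}^m\{E(X_iU_i)\}^2 \tag{1}
$$

under the following conditions:

1. $U$ is a measurable function of $X$;
2. $U_1,\dots,U_m$ are independent $N(0,1)$ variables;
3. $E(X_iU_i)>0$ for each $i$.

Denote the maximum by $\phi^*$.

Garthwaite, Critchley and Mubwandarikwa posed the linear form of this problem; see also Garthwaite et al. (2012). Call $V=A'X$ a *linear orthogonalization* if $\operatorname{cov}(V)=I_m$. Their cos-square transformation is the linear orthogonalization that maximizes (1), and we write $\phi_{\rm lin}$ for its value. They proved that it has the *strong dilution property*: near-copies of one variable leave the components of the other variables unchanged in the limit.

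Uncorrelated components can still carry the same information, and nonlinear models need independence if their effects are to be separated. Independence, however, imposes infinitely many constraints, so it is unclear whether the components can stay close to the variables when $m$ is large. In general they cannot. Section 3 gives an example with normal marginals in which $\phi_{\rm lin}=m$ and $\phi^*\le4\log(2m)$.

Our main result is that this does not happen when the density is log-concave. In that case

$$
\tfrac45\,\phi_{\rm lin}<\phi^*\le\phi_{\rm lin}, \tag{2}
$$

and a suitable transformation achieves the factor 4/5 for all the variables simultaneously. The reason is that any log-concave vector with identity covariance can be coupled with a standard normal vector so that the correlation exceeds $2/\sqrt5=0.894\ldots$ in *every direction*. An exponential variable shows that 0.904 is impossible even in one dimension.

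Optimal transport to a fixed reference distribution is familiar from multivariate ranks [Chernozhukov et al. (2017)], and Du, Roeder and Wasserman (2025) use transport to independent features to measure variable importance. Here the scales of the reference distribution are determined by (1), and this is what produces strong dilution.

The nearest precedent for (2) known to us comes from the solution of the slicing problem [Klartag and Lehec (2025)]. In its entropy form [Bobkov and Madiman (2011)], this bounds $D/m$, where $D$ is the relative entropy of an uncorrelated log-concave $X$ from $N(0,I_m)$. Optimal transport then gives an *average* correlation of at least $e^{-D/m}$. Even with the best entropy bound, that route cannot give more than $(e/2\pi)^{1/2}\approx0.658$, its value for exponential variables.

Section 2 constructs the transformation, Section 3 bounds the cost of independence and Section 4 proves strong dilution. Applications follow in Section 5. All results concern the population distribution; estimation is not considered.

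## 2. The transformation

We enlarge the probability space whenever extra randomization is needed. The symbol $\|\cdot\|$ denotes the square root of the sum of squared entries of a vector, matrix or array.

We use the following theorem of Brenier (1991) and McCann (1995). If $X$ has a density and the laws of $X$ and $Y$ have finite second moments, then exactly one joint law maximizes $E(X'Y)$. Under it $Y=\nabla f(X)$ with $f$ convex. We call $\nabla f$ the *Brenier map*. It is invertible almost everywhere if $Y$ also has a density.

Two further tools are needed.

**Lemma 1.** *Let $Y_0\sim N(0,\Sigma_0)$ and $Y_1\sim N(0,\Sigma_1)$ have any joint distribution with $X$, and let $0<t<1$. There is a vector $Y\sim N(0,(1-t)\Sigma_0+t\Sigma_1)$ such that*
$$E(Y\mid X,Y_0,Y_1)=(1-t)Y_0+tY_1 .$$

The substance of Lemma 1 is a concavity in the covariance matrix. Chen, Ho and Issa (2026, Proposition 5.5) proved such a concavity for Gaussian systems with a transitive symmetry, and the tensorization principle of Liu [see van Handel (2025)] connects those systems with general distributions. We therefore claim no priority for the lemma. Appendix B gives a direct proof.

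**Lemma 2.** *Let $T$ be the Brenier map from the law of $X$ to a law $\nu$. Suppose the laws of $Y_n$ converge weakly to $\nu$, with convergence of second moments, and $E(X'Y_n)\to E\{X'T(X)\}$. Then $Y_n\to T(X)$ in mean square.*

*Proof.* The argument is standard. The pairs $(X,Y_n)$ are tight and their squared norms are uniformly integrable. Each weak limit is therefore optimal, and so is the law of $(X,T(X))$. Hence $E\|Y_n-g(X)\|^2\to E\|T(X)-g(X)\|^2$ for bounded continuous $g$. Choose $g$ close to $T$ in mean square. ∎

Call any $N(0,I_m)$ vector $U$ that is jointly distributed with $X$ a *partner* of $X$. Let $\mathcal A$ be the set of vectors $(E(X_1U_1),\dots,E(X_mU_m))'$ obtained from partners. The joint laws with given marginals form a convex, weakly compact set, so $\mathcal A$ is convex and compact. It is also unchanged by sign changes of coordinates.

For $c\in[0,\infty)^m$, put $C=\operatorname{diag}(c)$ and
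$$h(c)=\max_{a\in\mathcal A}c'a=\max\{E(X'Y):Y\sim N(0,C^2)\}.$$
If every $c_i>0$, the maximizing partner is unique. It is
$$U^c=C^{-1}\nabla f_c(X),$$
where $\nabla f_c$ is the Brenier map to $N(0,C^2)$, so it is an invertible function of $X$. Write $a(c)$ for its vector of correlations. Since the maximizer is unique, the convex function $h$ is continuously differentiable for positive $c$, with gradient $a(c)$.

**Theorem 1.** *Exactly one $U^*$ maximizes (1) under conditions 1–3, and it also maximizes (1) among all partners. It equals $U^{c^*}$, where $c^*$ is the only positive solution of $a(c)=c$.*

*Proof.* Squares and square roots of vectors are taken coordinatewise. Put
$$J(w)=2h(\sqrt w)-\sum_iw_i,\qquad w\in[0,\infty)^m .$$
As $\|a\|^2=\max_c(2c'a-\|c\|^2)$, the maximum of (1) over partners equals $\max J$. The function $J$ is continuous and tends to $-\infty$ at infinity.

We show that $J$ is strictly concave. Let $Y_0$ and $Y_1$ attain $h(\sqrt{w^0})$ and $h(\sqrt{w^1})$, put $w=(1-t)w^0+tw^1$, and take $Y$ from Lemma 1. Then
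$$h(\sqrt w)\ge E(X'Y)=(1-t)h(\sqrt{w^0})+t\,h(\sqrt{w^1}).$$
If equality holds, $Y$ is optimal and hence a function of $X$, so $Y=(1-t)Y_0+tY_1$. But $E\|Y\|^2=(1-t)E\|Y_0\|^2+tE\|Y_1\|^2$, which forces $Y_0=Y_1$ and $w^0=w^1$. Thus $J$ has a unique maximizer $w^*$.

Next let $F_i$ be the conditional distribution function of $X_i$ given the other variables $X_{-i}$, and let $\Phi$ be the standard normal distribution function. The variable $\eta_i=\Phi^{-1}\{F_i(X_i\mid X_{-i})\}$ is $N(0,1)$ and independent of $X_{-i}$. Given $X_{-i}$, it is a non-decreasing, non-constant function of $X_i$, so $\kappa_i=E(X_i\eta_i)>0$.

Let $c^{[i]}$ be $c$ with its $i$th entry set to 0. Couple $U_{-i}$ optimally with $X_{-i}$ for these weights, conditionally independently of $X_i$, and put $U_i=\eta_i$. This gives a partner, so

$$
h(c)\ge h(c^{[i]})+c_i\kappa_i. \tag{3}
$$

If $w_i^*$ were 0, raising it to $\varepsilon^2$ would increase $J$ by at least $2\varepsilon\kappa_i-\varepsilon^2$. Hence $c^*=\sqrt{w^*}$ is positive.

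By compactness and sign changes, some partner $U$ maximizes (1) and has correlations $a\ge0$. For any such partner, $J(a^2)\ge\|a\|^2=\max J$. Therefore $a=c^*$ and $h(c^*)=c^{*\prime}a$, so $U=U^{c^*}$. This vector satisfies conditions 1–3.

Finally, for positive $c=\sqrt w$,

$$
\partial J/\partial w_i=a_i(c)/c_i-1. \tag{4}
$$

A positive solution of $a(c)=c$ therefore gives a stationary point of the concave function $J$, and must be $c^*$. ∎

We call $X\mapsto U^*$ the *independent cos-square transformation*. It can be found by the reweighting scheme of Garthwaite, Critchley and Mubwandarikwa, with a Brenier map in place of their spectral decomposition.

**Algorithm**

1. Choose any positive vector $c^{(1)}$.
2. At step $r$, find the Brenier map giving $U^{(r)}=U^{c^{(r)}}$.
3. Put $c_i^{(r+1)}=E(X_iU_i^{(r)})$ for each $i$, and repeat step 2.

**Theorem 2.** *From every positive starting vector, $c^{(r)}\to c^*$ and $U^{(r)}\to U^*$ in mean square.*

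*Proof.* We have $h(c^{[i]})\ge h(c)-c_ia_i(c)$, so (3) gives $a_i(c)\ge\kappa_i$. After the first step the iterates therefore lie in the compact set $\prod_i[\kappa_i,1]$. Also
$$J(a(c)^2)\ge\|a(c)\|^2=J(c^2)+\|a(c)-c\|^2 .$$
As $J$ is bounded above, $a(c^{(r)})-c^{(r)}\to0$. Every limit point is then a positive solution of $a(c)=c$, so $c^{(r)}\to c^*$. Apply Lemma 2 to $\operatorname{diag}(c^{(r)})U^{(r)}$. ∎

**Remarks on transformation**

1. Brenier maps between centred non-singular normal laws are linear. For normal $X$, the transformation and the algorithm are therefore those of the linear theory.
2. The proof shows that $(c_i^*)^2\ge\kappa_i^2$. For normal $X$, $\kappa_i^{-2}$ is the variance inflation factor of $X_i$.

## 3. The cost of independence

A density is log-concave if it has the form $e^{-P}$ with $P$ convex and possibly infinite. Examples include normal densities, uniform densities on convex regions, and products of exponential or logistic densities. Log-concavity is preserved by linear maps of full row rank and by convolution.

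Throughout, $\rho=(4/5)^{1/2}$. If the vector concerned has the same law as its negative, $\rho$ may be taken to be $(15/16)^{1/2}$. The following theorem is proved in Appendix A.

**Theorem 3.** *Let $V$ have a log-concave density on $\mathbb R^m$, with mean 0 and covariance $I_m$. There are a number $s>\rho$ and a vector $G\sim N(0,I_m)$, jointly distributed with $V$, such that*
$$E(VG')=sI_m .$$

Thus $V=sG+e$, where $e$ is uncorrelated with $G$ and has variance below $1/5$ in every direction. In particular, a centred log-concave law with covariance $\Sigma$ has squared 2-Wasserstein distance less than $0.212\operatorname{trace}(\Sigma)$ from $N(0,\Sigma)$.

**Theorem 4.** *Suppose $X$ has a log-concave density.*

*(i) Let $V$ be any linear orthogonalization with $E(X_iV_i)>0$ for all $i$. There is a positive vector $c$ for which the independent components $U^c$ satisfy*
$$E(X_iU_i^c)>\rho\,E(X_iV_i),\qquad i=1,\dots,m.$$

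*(ii) $\rho^2\phi_{\rm lin}<\phi^*\le\phi_{\rm lin}$.*

*(iii) For every $m$, parts (i) and (ii) become false if $\rho^2$ is replaced by $0.816$, or by $0.955$ in the symmetric case.*

*Proof.* Let $V$ be any linear orthogonalization, put $b_i=E(X_iV_i)$, and take $G$ from Theorem 3. Since $X=E(XV')V$, we have $E(XG')=sE(XV')$. Hence $sb\in\mathcal A$. Choosing $V$ to attain $\phi_{\rm lin}$ and applying Theorem 1 gives the lower bound in (ii).

For (i), maximize $\prod_i(a_i-\rho b_i)$ over those $a\in\mathcal A$ with $a\ge\rho b$. The maximum is positive because $sb$ is available. Let $\hat a$ attain it and put $c_i=(\hat a_i-\rho b_i)^{-1}$. As $\mathcal A$ is convex, the first-order condition gives $c'(a-\hat a)\le0$ for all $a\in\mathcal A$. Thus $\hat a=a(c)$, which proves (i).

For the upper bound in (ii), put $R=\operatorname{cov}(X)$ and $K=E(R^{-1/2}XU^{*\prime})$. The singular values of $K$ are at most 1, and $\phi^*=\sum_i(R^{1/2}K)_{ii}^2$. This expression is convex in $K$, and $K$ is a convex combination of orthogonal matrices. For orthogonal $K$ the expression is the value of (1) at the linear orthogonalization $K'R^{-1/2}X$. Hence $\phi^*\le\phi_{\rm lin}$.

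For (iii), take independent $X_i$ with common quantile function $F^{-1}$, so that $V=X$ and $\phi_{\rm lin}=m$. No normal variable has correlation with $X_i$ exceeding $\int_0^1F^{-1}(u)\Phi^{-1}(u)\,du$. For the standardized exponential law this integral is $0.90319\ldots$, whose square is less than $0.816$. For the standardized uniform law its square is $3/\pi<0.955$. ∎

The two values of $\rho^2$ are thus within 2% of the best possible. We have not determined the exact constants.

Some condition on the joint distribution is necessary. Let $m$ be a power of 2 and let $d_1,\dots,d_m$ be the rows of a Hadamard matrix, written as columns. Put $X=Zd_L$, where $Z\sim N(0,1)$ and $L$ is an independent uniform index. The $X_i$ are uncorrelated standard normal variables, so $\phi_{\rm lin}=m$.

If $\|c\|=1$ and $U$ is a partner, each $g_j=d_j'CU$ is $N(0,1)$. The Cauchy–Schwarz and Jensen inequalities give
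$$\{E(X'CU)\}^2\le E\max_jg_j^2\le4\log\sum_jEe^{g_j^2/4}=4\log(\sqrt2\,m).$$
Adding a sufficiently small independent spherical normal error and restandardizing gives a vector that has a density, for which $\phi^*\le4\log(2m)$.

## 4. The strong dilution property

Log-concavity is not assumed in this section. Fix $k$, and let
$$X^{(n)}=(X_1,\dots,X_m,X_{m+1}^{(n)},\dots,X_{m+k}^{(n)})'$$
be a sequence of standardized vectors with densities. Suppose the added variables approach $X_m$, in the sense that
$$\varepsilon_n^2=\sum_{j>m}E(X_j^{(n)}-X_m)^2\to0 .$$
From now on $U^{(n)}$, $c^{(n)}$ and $\phi_n$ denote the components, correlations and criterion value of the independent cos-square transformation of $X^{(n)}$.

**Theorem 5.** *As $n\to\infty$:*

*(i) $U_i^{(n)}\to U_i^*$ in mean square and $c_i^{(n)}\to c_i^*$, for $i<m$;*

*(ii) $\phi_n\to\phi^*$ and $\sum_{j\ge m}(c_j^{(n)})^2\to(c_m^*)^2$;*

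*(iii) $\sum_{j\ge m}c_j^{(n)}U_j^{(n)}\to c_m^*U_m^*$ in mean square.*

*Proof.* Define the $m$-vector $Y^{(n)}$ by
$$Y_i^{(n)}=c_i^{(n)}U_i^{(n)}\quad(i<m),\qquad Y_m^{(n)}=\sum_{j\ge m}c_j^{(n)}U_j^{(n)} .$$
Its coordinates are independent and normal. Their variances $w_i^{(n)}$ sum to $\phi_n$, which is at most $m+k$. By the Cauchy–Schwarz inequality, $E(X'Y^{(n)})\ge\phi_n-\varepsilon_n\sqrt{\phi_n}$.

Appending $k$ independent standard normal variables to $U^*$ gives a partner of $X^{(n)}$, so $\phi_n\ge\phi^*$. Consequently
$$\phi^*\ge J(w^{(n)})\ge2E(X'Y^{(n)})-\phi_n\ge\phi_n-2\varepsilon_n\sqrt{m+k}\ge\phi^*-2\varepsilon_n\sqrt{m+k}.$$
Thus $\phi_n$, $J(w^{(n)})$ and $E(X'Y^{(n)})$ all tend to $\phi^*=h(c^*)$. Since $J$ has a unique maximizer, $w^{(n)}\to w^*$. Lemma 2 now gives $Y^{(n)}\to\operatorname{diag}(c^*)U^*$ in mean square. All three parts follow, because $c^*$ is positive. ∎

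## 5. Applications

### 5.1. Prior weights

Let $X_i$ be the standardized prediction of the $i$th model at a random design point, and suppose the predictions have a joint density. The weights $p_i=(c_i^*)^2/\phi^*$ are positive and sum to 1. They depend on the whole joint distribution of the predictions, and they equal the cos-square weights when it is normal. By Theorem 5, near-copies of a model share its weight in the limit and the other weights are unaffected.

### 5.2. Nonlinear regression

Let $Y$ be a response with finite variance. The transformation is invertible, so $E(Y\mid X)=g(U^*)$ for some function $g$. Let $g_\alpha$ be the coefficients of $g$ in the orthonormal Hermite basis, where $\alpha=(\alpha_1,\dots,\alpha_m)$ and $|\alpha|=\sum_i\alpha_i$. Define the contribution of $X_i$ to be
$$\tau_i=\sum_{\alpha\ne0}\frac{\alpha_i}{|\alpha|}\,g_\alpha^2 .$$
This is the allocation of Aumann and Shapley (1974), applied to the function $t\mapsto\sum_\alpha g_\alpha^2t^\alpha$. The contributions are non-negative and sum to $\operatorname{var}E(Y\mid X)$. Shapley effects share these two properties [Owen and Prieur (2017)], but duplicating one variable can change the Shapley effects of the others.

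**Corollary 1.** *In the setting of Theorem 5, suppose $E(Y\mid X^{(n)})=E(Y\mid X)$. Then the contribution of $X_i$ computed from $X^{(n)}$ tends to $\tau_i$ for $i<m$, and the total contribution of $X_m$ and its near-copies tends to $\tau_m$.*

*Proof.* Regard these $m$ quantities as quadratic forms in a function of $U^{(n)}$. Each is non-negative and bounded by the mean square of the function. Each is also invariant under rotations of the last $k+1$ coordinates, since these preserve total Hermite degree in those coordinates.

Put $\bar U_i^{(n)}=Y_i^{(n)}/(w_i^{(n)})^{1/2}$. By rotation invariance, the values of the forms at $g(\bar U^{(n)})$ are exactly $\tau_1,\dots,\tau_m$. Now $\bar U^{(n)}\to U^*$ in mean square, and both vectors are $N(0,I_m)$. Approximating $g$ by Lipschitz functions shows that $g(\bar U^{(n)})\to g(U^*)=E(Y\mid X^{(n)})$ in mean square. The result follows. ∎

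### 5.3. Design

In a randomized design, the factors may be required to be independent and to have specified marginal laws. These might be uniform, or the marginals of the original variables.

**Corollary 2.** *Let $X$ be log-concave and let $V$ be a linear orthogonalization. Let $\nu_1,\dots,\nu_m$ be log-concave laws with mean 0 and variance 1. There are independent variables $S_i\sim\nu_i$, jointly distributed with $X$, such that $E(X_iS_i)=\frac35E(X_iV_i)$ for every $i$.*

*Proof.* Let $S$ have the product law, and let $\mathcal C$ be the compact convex set of attainable matrices $E(VS')$. Write an arbitrary $m\times m$ matrix as $B=WO$, with $W$ positive semidefinite and $O$ orthogonal.

Apply Theorem 3 to both $V$ and $OS$, reducing $s$ to $(4/5)^{1/2}$ by mixing $G$ with independent normal noise. Join the two couplings through the same $G$. Then
$$V=(4/5)^{1/2}G+e,\qquad OS=(4/5)^{1/2}G+\tilde e,$$
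where $e$ and $\tilde e$ are uncorrelated with $G$ and each has covariance $I_m/5$. Hence
$$E(V'BS)\ge(\tfrac45-\tfrac15)\operatorname{trace}(W)\ge\tfrac35\operatorname{trace}(B).$$
No hyperplane therefore strictly separates $\frac35I_m$ from $\mathcal C$, so $\frac35I_m\in\mathcal C$. Finally use $X=E(XV')V$. ∎

The constant $3/5$ cannot be raised above $\pi^2/6-1\approx0.645$, the largest correlation between an exponential variable and the negative of another.

## APPENDIX A: PROOF OF THEOREM 3

We first show that the Brenier map from a normal to a log-concave law is mostly linear, as measured by total variance. Lemma 1 and the minimax theorem then convert this into a statement about every direction.

Differentiating the Monge–Ampère equation twice is a method of Caffarelli (2000). The integrated form used here was developed by Kolesnikov (2014) and Klartag and Kolesnikov (2015). The use of the symmetry of third derivatives follows the moment-map proof of the sharp thin-shell inequality presented by Chen and Klartag (2026). We apply it with a normal source and the square of the Hessian as multiplier.

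Let $G\sim N(0,I_r)$, and let $T=\nabla f$ be the Brenier map from the law of $G$ to a log-concave density $e^{-P}$ on $\mathbb R^r$. Subscripts on functions denote partial derivatives, and functions inside expectations are evaluated at $G$.

**Proposition 1.** *Suppose $P$ is smooth and $\alpha I\preceq\nabla^2P\preceq\beta I$, where $0<\alpha\le\beta<\infty$. Then*
$$3E\|\nabla^3f\|^2\le E\|\nabla^2f\|^2 .$$

*Proof.* We use two published facts.

- The Brenier map between smooth positive densities on $\mathbb R^r$ is a smooth diffeomorphism [Cordero-Erausquin and Figalli (2019)].
- The Brenier map from $e^{-P_0}$ to $e^{-P_1}$ is $(\beta_0/\alpha_1)^{1/2}$-Lipschitz if $\nabla^2P_0\preceq\beta_0I$ and $\nabla^2P_1\succeq\alpha_1I\succ0$ [Caffarelli (2000); see Chewi and Pooladian (2023) for this form].

Applying the second fact to $T$ and its inverse shows that $H=\nabla^2f$ satisfies $\beta^{-1/2}I\preceq H\preceq\alpha^{-1/2}I$.

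Write $H^{kl}$ for the entries of $H^{-1}$, and define
$$Lu=\sum_{k,l}H^{kl}u_{kl}-\sum_kP_k(T)u_k .$$
For smooth $u$ and smooth compactly supported $v$,

$$
E(vLu)=-E\sum_{k,l}H^{kl}u_kv_l. \tag{5}
$$

To see this, put $\xi=(v\nabla u)\circ T^{-1}$ in the identity $\int\operatorname{div}(e^{-P}\xi)\,dx=0$ and change variables by $x=T(z)$.

The change-of-variables formula also gives
$$\log\det H(z)=P(T(z))-\|z\|^2/2+\text{constant}.$$
Differentiate with respect to $z_i$ and $z_j$. With $H_i=\partial H/\partial z_i$, the result is

$$
Lf_{ij}=\Omega_{ij}+\{H\nabla^2P(T)H\}_{ij}-\delta_{ij},\qquad \Omega_{ij}=\operatorname{trace}(H^{-1}H_iH^{-1}H_j). \tag{6}
$$

Let $\chi$ be smooth with compact support and $0\le\chi\le1$. Multiply (6) by $\chi^2(H^2)_{ij}$, sum over $i,j$, and use (5). The term involving $P$ is $\chi^2\operatorname{trace}\{H^2\nabla^2P(T)H^2\}$, which is non-negative. Dropping it gives

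$$
E(\chi^2\|H\|^2)\ge E(\chi^2\Theta)+2E\Big\{\chi\sum_{k,l}H^{kl}\chi_l\operatorname{trace}(H^2H_k)\Big\}, \tag{7}
$$

where
$$\Theta=\operatorname{trace}(H^2\Omega)+\sum_{k,l}H^{kl}\operatorname{trace}\{H_k(H_lH+HH_l)\}.$$

At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Then
$$\Theta=\sum_{i,j,k}f_{ijk}^2\Big(\frac{\lambda_i^2}{\lambda_j\lambda_k}+\frac{\lambda_i}{\lambda_k}+\frac{\lambda_j}{\lambda_k}\Big).$$
As $f_{ijk}$ is symmetric in its indices, each ratio may be replaced by its average over the three cyclic permutations of $(i,j,k)$. The three values of each ratio have product 1, so their average is at least 1. Thus $\Theta\ge3\|\nabla^3f\|^2$.

Since $H$ and $H^{-1}$ are bounded, for each $\delta\in(0,3)$ the last term of (7) has absolute value at most
$$\delta E(\chi^2\|\nabla^3f\|^2)+C_\delta\sup\|\nabla\chi\|^2,$$
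where $C_\delta$ does not depend on $\chi$. Hence
$$(3-\delta)E(\chi^2\|\nabla^3f\|^2)\le E\|H\|^2+C_\delta\sup\|\nabla\chi\|^2 .$$
Let $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$, and then let $\delta\to0$. ∎

**Proposition 2.** *For every log-concave target density with mean 0,*
$$\|E\{T(G)G'\}\|^2>\rho^2E\|T(G)\|^2 .$$

*Proof.* Let $v_k$ be the mean squared norm of the part of $T$ of Hermite degree $k$. Under the conditions of Proposition 1, $T$ and its first two derivatives are square integrable, so
$$E\|\nabla T\|^2=\sum_kkv_k,\qquad E\|\nabla^2T\|^2=\sum_kk(k-1)v_k .$$
That proposition therefore states that

$$
v_1\ge\sum_{k\ge2}k(3k-4)v_k=4v_2+15v_3+32v_4+\cdots. \tag{8}
$$

For a general log-concave density, convolve with $N(0,\varepsilon I)$, multiply by $e^{-\varepsilon\|x\|^2/2}$ and normalize. The resulting density satisfies the conditions of Proposition 1 with $\alpha=\varepsilon$ and $\beta=\varepsilon+\varepsilon^{-1}$.

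As $\varepsilon\to0$ these laws converge weakly to the target, with their second moments. They therefore converge in 2-Wasserstein distance, so the optimal values $E\{G'T(G)\}$ converge. By Lemma 2 the Brenier maps converge in mean square, and hence each $v_k$ converges. Fatou's lemma extends (8) to the limit.

Now $v_1=\|E\{T(G)G'\}\|^2$ and $\sum_{k\ge1}v_k=E\|T(G)\|^2$. From (8), $v_1\ge4\sum_{k\ge2}v_k$. Equality would make $T$ a polynomial of degree at most 2. Its Jacobian would be affine and everywhere positive semidefinite, hence constant. Then $v_2=0$ and so $v_1=0$, which is impossible. This proves the claim for $\rho^2=4/5$.

For a symmetric target, uniqueness of the Brenier map makes $T$ odd. Then $v_2=0$, and (8) gives $v_1\ge15\sum_{k\ge3}v_k$. Equality would make $T$ a polynomial of degree exactly 3, so that $Ee^{t\|T(G)\|}=\infty$ for every $t>0$. This is impossible, since log-concave densities have exponentially decreasing tails. ∎

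Now let $V$ be as in Theorem 3. Let $\mathcal Q$ be the set of matrices $KK'$, where $K=E(VG')$ and $G$ ranges over the partners of $V$.

**Proposition 3.** *The set $\mathcal Q$ is compact and convex.*

*Proof.* The attainable matrices $K$ form a compact set, so $\mathcal Q$ is compact. Let $G_0$ and $G_1$ be partners giving $K_0$ and $K_1$, defined on a common space. Put $Q=(1-t)K_0K_0'+tK_1K_1'$.

Lemma 1, applied to $Y_j=K_jG_j$, gives $Y\sim N(0,Q)$ with $E(VY')=Q$. Let $G$ be $(Q^{1/2})^{+}Y$ plus an independent standard normal vector in the null space of $Q$, where $^+$ denotes the Moore–Penrose inverse. Then $G$ is a partner and $E(VG')=Q^{1/2}$. Hence $Q\in\mathcal Q$. ∎

To complete the proof of Theorem 3, let $W$ range over positive semidefinite matrices of trace 1. Proposition 3 and the minimax theorem give

$$
\max_{Q\in\mathcal Q}\lambda_{\min}(Q)=\min_W\max_{Q\in\mathcal Q}\operatorname{trace}(WQ), \tag{9}
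$$

with all extrema attained. Take a minimizing $W$ and write $W=B'B$, where $B$ is $r\times m$ of rank $r$. The vector $BV$ is log-concave, is symmetric if $V$ is, and has $E\|BV\|^2=1$.

Apply Proposition 2 to $BV$, and append independent coordinates to the resulting normal vector. This gives a partner of $V$ with
$$\operatorname{trace}(WKK')=\|BK\|^2>\rho^2 .$$
By (9), some partner $G_0$ has a matrix $K$ whose smallest singular value $s$ exceeds $\rho$.

The singular values of $M=sK^{-1}$ are at most 1. With $G_1\sim N(0,I_m)$ independent of everything else, put
$$G=M'G_0+(I_m-M'M)^{1/2}G_1 .$$
Then $G\sim N(0,I_m)$ and $E(VG')=KM=sI_m$. ∎

## APPENDIX B: PROOF OF LEMMA 1

For $\theta\in\mathbb R^d$ put $\Lambda(\theta)=\log(1+\sum_{i=1}^de^{\theta_i})$. Put $\pi_i=e^{\theta_i-\Lambda(\theta)}$ for $0\le i\le d$, where $\theta_0=0$. Let $e_1,\dots,e_d$ be the coordinate vectors and $e_0=0$. For a symmetric matrix $D$, write $\Delta_D=\sum_{k,l}D_{kl}\partial_k\partial_l$.

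Define $\Psi(\theta,\Gamma)=E\Lambda(\theta+Z)$, where $Z\sim N(0,\Gamma)$. Its derivative in $\Gamma$ in the direction $D$ is $\frac12\Delta_D\Psi$.

Fix a positive definite $\Gamma$ and let $\psi(\theta,t)=\Psi(\theta,t\Gamma)$ for $0\le t\le1$. Then $\psi$ and its $\theta$-derivatives are annihilated by $\square=\partial_t-\frac12\Delta_\Gamma$. Put
$$S=\nabla^2\psi,\qquad b=\nabla\Delta_D\psi,\qquad g=S^{-1}b,$$
$$N(D)=\Delta_DS-\sum_kg_k\partial_kS,\qquad q(D)=\Delta_D^2\psi-b'S^{-1}b .$$
At each $(\theta,t)$, $N$ is the self-adjoint linear map on symmetric matrices whose quadratic form is $q(D)=\operatorname{trace}\{DN(D)\}$.

**Proposition 4.** *There is a constant $C_1$, not depending on $(\theta,t)$, such that $\|N(D)\|\le C_1\|D\|$ and $\|S^{-1}N(D)\|\le C_1\|D\|$.*

*Proof.* We have
$$S=\sum_{0\le i<j\le d}s_{ij}(e_i-e_j)(e_i-e_j)',\qquad s_{ij}=E\{(\pi_i\pi_j)(\theta+\sqrt tZ)\}>0 .$$
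Thus $S$ is bounded and positive definite. Since $\partial_k\pi_i=\pi_i(\delta_{ik}-\pi_k)$, the first and second derivatives of $s_{ij}$ are bounded by a constant times $s_{ij}$.

Let $v=S^{-1}(e_i-e_j)$ and set $v_0=0$. Then
$$\sum_{l\ne k}s_{kl}(v_k-v_l)=\delta_{ki}-\delta_{kj},\qquad k=0,\dots,d,$$
where the equation for $k=0$ follows by summing the others. These equations show that $v_k$ is largest at $k=i$ and smallest at $k=j$. The equation for $k=i$ then gives $s_{ij}(v_i-v_j)\le1$. Hence $|v_k|\le1/s_{ij}$ for all $k$.

It follows that $S^{-1}\partial_kS$ and $S^{-1}\partial_k\partial_lS$ are uniformly bounded. Since $g=\sum_kS^{-1}(\partial_kS)De_k$, both stated bounds follow. ∎

**Proposition 5.** *For all $\theta$, $t$ and $D$, $q(D)\le0$.*

*Proof.* First take $t=0$. Let $\xi$ be the centred version of the random vector that equals $e_i$ with probability $\pi_i$. The derivatives of $\Lambda$ of order at least 2 are cumulants of $\xi$. Hence $S=E(\xi\xi')$, $b=E\{\xi(\xi'D\xi)\}$ and
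$$\Delta_D^2\Lambda=\operatorname{var}(\xi'D\xi)-2\operatorname{trace}(DSDS).$$
As $\xi$ takes $d+1$ affinely independent values, $\xi'D\xi$ is an affine function of $\xi$. Its variance is therefore $b'S^{-1}b$, and $q(D)=-2\operatorname{trace}(DSDS)\le0$.

For $t>0$ we use a maximum principle of the kind introduced for tensors by Hamilton (1982). The second differential of $(b,S)\mapsto b'S^{-1}b$ in the direction $(\dot b,\dot S)$ is $2(\dot b-\dot Sg)'S^{-1}(\dot b-\dot Sg)$. Moreover, $\partial_kb-(\partial_kS)g$ is the $k$th column of $N(D)$. By the chain rule and Proposition 4, there is a constant $C_2$ with

$$
\square q(D)=\operatorname{trace}\{\Gamma N(D)S^{-1}N(D)\}\le C_2\|D\|\,\|N(D)\|. \tag{10}
$$

Suppose $q$ is positive somewhere. It is bounded on $\|D\|=1$, so for small $\varepsilon>0$ the function
$$u=e^{-C_2t}q(D)-\varepsilon\{\|\theta\|^2+(1+\operatorname{trace}\Gamma)t\}$$
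attains a positive maximum over $\theta\in\mathbb R^d$, $0\le t\le1$ and $\|D\|=1$. The maximum occurs at some $t>0$, so $\square u\ge0$ there.

At that point $D$ is an eigenvector of $N$ with eigenvalue $q(D)>0$, so $\|N(D)\|=q(D)$. Then (10) gives $\square u\le-\varepsilon$, a contradiction. ∎

**Proposition 6.** *If the random vector $W$ takes finitely many values, then*
$$M_W(\Sigma)=\max\{E(W'Y):Y\sim N(0,\Sigma)\}$$
*is concave in $\Sigma$.*

*Proof.* Let $W$ take values $w_0,\dots,w_d$ with positive probabilities $p_0,\dots,p_d$. The case $d=0$ is trivial. Otherwise put $p=(p_1,\dots,p_d)'$ and
$$F(\Gamma)=\min_\theta\{\Psi(\theta,\Gamma)-p'\theta\}.$$
The minimum is attained because $\Psi\ge\max(0,\theta_1,\dots,\theta_d)$ and all $p_i>0$. Since $S\succ0$, the minimizer is unique, and it depends smoothly on positive definite $\Gamma$.

Implicit differentiation shows that the second derivative of $F$ in the direction $D$ is $q(D)/4$, evaluated at the minimizer with $t=1$. By Proposition 5 and continuity, $F$ is concave on the positive semidefinite matrices.

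Let $B$ have rows $(w_i-w_0)'$ for $1\le i\le d$. Kantorovich duality gives
$$M_W(\Sigma)=\inf_\theta\big[E\max\{0,\theta_1+Z_1,\dots,\theta_d+Z_d\}-p'\theta\big],\qquad Z\sim N(0,B\Sigma B').$$
This differs from $n^{-1}F(n^2B\Sigma B')$ by at most $n^{-1}\log(d+1)$. Thus $M_W$ is a limit of concave functions. ∎

To complete the proof of Lemma 1, put $\bar Y=(1-t)Y_0+tY_1$ and $\Sigma=(1-t)\Sigma_0+t\Sigma_1$. Let $f$ be the maximum of finitely many affine functions, and let $W$ be the slope of the first of them that attains the maximum at $\bar Y$. By Proposition 6,
$$E(W'\bar Y)\le(1-t)M_W(\Sigma_0)+tM_W(\Sigma_1)\le M_W(\Sigma).$$
Choose $Y\sim N(0,\Sigma)$ with $E(W'Y)=M_W(\Sigma)$. Since $f(Y)\ge f(\bar Y)+W'(Y-\bar Y)$, we obtain $Ef(Y)\ge Ef(\bar Y)$.

This inequality involves only the two marginal laws, and it extends to all finite convex $f$ by monotone convergence. By the theorem of Strassen (1965), these inequalities imply that the two laws have a coupling with $E(Y\mid\bar Y)=\bar Y$. Draw $Y$ from this coupling, conditionally independently of $(X,Y_0,Y_1)$ given $\bar Y$. ∎

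## REFERENCES

Aumann, R. J. and Shapley, L. S. (1974). *Values of Non-Atomic Games.* Princeton University Press.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* **57** 4940–4954.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** 375–417.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214** 547–563.

Chen, H.-B., Ho, F.-H. and Issa, V. (2026). Free energy of non-convex vector spin glasses. arXiv:2610.18744.

Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. Preprint.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

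Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* **361** 1471–1482.

Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* **39** 7101–7112.

Du, J.-H., Roeder, K. and Wasserman, L. (2025). Disentangled feature importance. Preprint.

Garthwaite, P. H., Critchley, F. and Mubwandarikwa, E. Orthogonalization of vectors with minimal adjustment. Manuscript, The Open University.

Garthwaite, P. H., Critchley, F., Anaya-Izquierdo, K. and Mubwandarikwa, E. (2012). Orthogonalization of vectors with minimal adjustment. *Biometrika* **99** 787–798.

Hamilton, R. S. (1982). Three-manifolds with positive Ricci curvature. *J. Differential Geom.* **17** 255–306.

Klartag, B. and Kolesnikov, A. V. (2015). Eigenvalue distribution of optimal transportation. *Anal. PDE* **8** 33–55.

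Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

Kolesnikov, A. V. (2014). Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.* **34** 1511–1532.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* **80** 309–323.

Owen, A. B. and Prieur, C. (2017). On Shapley value for measuring importance of dependent inputs. *SIAM/ASA J. Uncertain. Quantif.* **5** 986–1002.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
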